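# A Fast-Rate Complexity Term for Sparse Domain Adaptation in a Similarity-Based Projection Space

Claude

*Autonomous unpublished manuscript*

We study the linear program of Morvant *et al.* [1] for *domain adaptation* (DA) without target labels. With $n$ labeled source examples and $M$ cells, their generalization bound pays an additive robustness term and a covering term of order $\sqrt{M/n}$. We show that complexity can instead be paid at rate $1/n$, up to logarithms, with no noise or separability condition. Suppose that the landmarks and the regularizer are independent of the labeled sample. Then the target error of a solution of 1-norm at most $B$ is bounded by the optimal value of the program, plus $\tilde O(B^2/n)$, plus a complexity-free confidence term $\tilde O(n^{-1/2})$, plus the usual adaptation terms. The order $B^2/n$ is optimal. If the scores vary by at most $1/2$ on each cell, it can be replaced by $BM/n$. These results follow from new margin bounds, in which the complexity multiplies a measure of the instability of the solution rather than its margin error. The proofs combine linear programming duality with a chaining over levels of differential privacy. The learning algorithm is unchanged.

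## Notations

Let $X\subseteq\mathbb R^d$ and $Y=\{-1,+1\}$. The source and target domains are distributions $P=P_S$ and $P_T$ on $X\times Y$, with marginals $D_S,D_T$ and 0-1 errors $\mathrm{err}_S,\mathrm{err}_T$. The labeled sample $LS=(\xi_1,\dots,\xi_n)$, with $\xi_i=(\mathbf x_i,y_i)$ and $n\ge3$, is drawn *i.i.d.* from $P$. Its empirical measure is $\hat P$, and vectors of $\mathbb R^n$ are viewed as functions on $LS$.

We write $[z]_+=\max(0,z)$ and use $\triangle$ for symmetric difference. The letter $C$ denotes a universal constant that may change between occurrences. The usual measurability conventions apply.

## Domain Adaptation Framework

For a hypothesis class $\mathcal H$, let $\nu=\inf_{h\in\mathcal H}(\mathrm{err}_S(h)+\mathrm{err}_T(h))$. Ben-David *et al.* [2] proved that every $h\in\mathcal H$ satisfies

$$\mathrm{err}_T(h)\le \mathrm{err}_S(h)+\Delta_{ST},\qquad \Delta_{ST}=\tfrac12 d_{\mathcal H\Delta\mathcal H}(D_S,D_T)+\nu. \tag{1}$$

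As in [1], the task is to bound $\mathrm{err}_S$ for the learned classifier. We keep $\Delta_{ST}$ unchanged, except in Corollary 2.

## Learning with Similarity Functions

Following Balcan *et al.* [3], fix a similarity $K:X\times X\to[-1,1]$ and landmarks $\mathbf x'_1,\dots,\mathbf x'_{d_u}$, independently of $LS$. Put

$$g_\alpha(\mathbf x)=\sum_j\alpha_jK(\mathbf x,\mathbf x'_j),\qquad h_\alpha=\operatorname{sign}g_\alpha,\qquad z_\alpha(\mathbf x,y)=y\,g_\alpha(\mathbf x).$$

The class $\mathcal H$ consists of the $h_\alpha$, and $\mathrm{err}_S(h_\alpha)\le P(z_\alpha\le0)$. Given a set $\mathcal C_{ST}$ of source-target pairs, the program of [1] is

$$F^*=\min_\alpha F(\alpha),\qquad F(\alpha)=\hat P[1-z_\alpha]_++\Omega(\alpha),\qquad \Omega(\alpha)=\sum_j w_j|\alpha_j|, \tag{2}$$

with weights $w_j=\lambda+\beta\sum_{(\mathbf x_s,\mathbf x_t)\in\mathcal C_{ST}}|K(\mathbf x_s,\mathbf x'_j)-K(\mathbf x_t,\mathbf x'_j)|$. Let $B_R=\min_j\max_{\mathcal C_{ST}}|K(\mathbf x_s,\mathbf x'_j)-K(\mathbf x_t,\mathbf x'_j)|$. Since $F^*\le F(0)=1$, every solution satisfies $\|\alpha^*\|_1\le1/(\beta B_R+\lambda)$.

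Partition $X$ into $M_\eta$ cells on which each $K(\cdot,\mathbf x'_j)$ varies by at most $N_\eta$. From the robustness theory of Xu and Mannor [4], Theorem 1 of [1] obtains the following bound, with $B=1/(\beta B_R+\lambda)$ and probability $1-\delta$:

$$\mathrm{err}_T(h_{\alpha^*})\le \hat P[1-z_{\alpha^*}]_++BN_\eta+\sqrt{\frac{4M_\eta\ln2+2\ln(1/\delta)}{n}}+\Delta_{ST}. \tag{3}$$

The empirical term is written $\hat{\mathrm{err}}_S$ in [1]. We read it as the hinge risk, because robustness holds for that loss and not for the 0-1 loss.

Kawaguchi *et al.* [5] later replaced $M_\eta$ by the number of occupied cells, up to a logarithm, but kept the robustness term and the square root. Margin bounds, which go back to Schapire *et al.* [6], have the form

$$\mathrm{err}_S(h_\alpha)\le L+C\big(\sqrt{LD/n}+D/n\big), \tag{4}$$

where $L$ is the empirical margin error and $D$ is a complexity, such as $M_\eta$ or, up to logarithms, $B^2\ln d_u$. Larsen and Schalburg [7] determined the tight logarithmic factors for finite classes of binary voters. Their term in $\sqrt{LD/n}$ cannot be reduced for all classifiers with a given margin error.

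The recent sharp fast rates for AdaBoost [8] and the SVM [9] concern $L=0$. For $L>0$, localization around near-minimizers gives fast rates under variance conditions [10]. Such conditions can be avoided by randomizing the predictions [11] or by abstaining [12]. We use none of these.

## Contribution for Domain Adaptation with Similarity Functions

Fix, independently of $LS$, weights $w_j\ge0$, a radius $B\ge1$, levels $0\le\theta<\rho<1$, a number $a\ge0$ and $\delta\in(0,1)$. Set

$$\gamma=\rho-\theta,\qquad J=\lceil\log_2n\rceil,\qquad t=\ln\frac{24(J+1)}{\delta}.$$

The complexity $D$ may be either of the following:

- **(R)** $D=M_\eta+\ln(e/\delta)$, provided that $BN_\eta\le\gamma$;
- **(L)** $D=(B/\gamma)^2\ln(2d_u+1)\ln(n/\delta)+\ln(e/\delta)$, with no condition.

**Definition 1.** *Let $E_\alpha=\{z_\alpha\le\rho\}$ and $L(\alpha)=\hat P(E_\alpha)$. For $\|\alpha\|_1\le B$, the **instability** of $\alpha$ is*

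$$V(\alpha)=\sup_{\|\alpha'\|_1\le B}\Big\{\hat P(E_{\alpha'}\setminus E_\alpha)-a\big(F(\alpha')-F(\alpha)\big)\Big\}\ \ge 0 .$$

Thus $V(\alpha)$ is small when new margin errors cannot be created without increasing the objective. For a solution of (2), the dual program bounds it.

**Lemma 1.** *Let $u$ maximize $\hat Pu$ over $u\in[0,1]^n$, subject to $|\hat P[u\,yK(\mathbf x,\mathbf x'_j)]|\le w_j$ for all $j$. Then $\hat Pu=F^*$, and for every $\alpha$,*

$$F(\alpha)-F^*=\hat P\big[(1-u)[1-z_\alpha]_++u[z_\alpha-1]_+\big]+\Omega_u(\alpha), \tag{5}$$

*where $\Omega_u(\alpha)=\Omega(\alpha)-\hat P[uz_\alpha]\ge0$. If $\alpha^*$ solves (2) and $\|\alpha^*\|_1\le B$, then with $E=E_{\alpha^*}$,*

$$F^*-L(\alpha^*)=\hat P[u\mathbf 1_{E^c}]=\hat P|u-\mathbf 1_E|,$$

$$V(\alpha^*)\le\hat P\Big[\mathbf 1_{E^c}\big[1-a(1-\rho)(1-u)\big]_+\Big].$$

*In particular, $V(\alpha^*)\le F^*-L(\alpha^*)$ when $a=1/(1-\rho)$.*

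*Proof.* The maximization is the dual of (2), so $\hat Pu=F^*$. Its constraints give $\Omega_u\ge0$. Identity (5) follows from $[1-z]_+-u(1-z)=(1-u)[1-z]_++u[z-1]_+$.

At $\alpha^*$ all terms of (5) vanish. Hence $\Omega_u(\alpha^*)=0$, $u=1$ where $z_{\alpha^*}<1$, and $u=0$ where $z_{\alpha^*}>1$. This gives the expressions for $F^*-L(\alpha^*)$. Finally, (5) implies $F(\alpha')-F^*\ge(1-\rho)\hat P[(1-u)\mathbf 1_{E_{\alpha'}\setminus E}]$, which bounds $V(\alpha^*)$. ∎

Our first theorem replaces $L$ by $V$ in the square root of (4).

**Theorem 1.** *In case (R) or (L), with probability at least $1-\delta$, every $\alpha$ with $\|\alpha\|_1\le B$ satisfies both*

$$P(z_\alpha\le\theta)\le L(\alpha)+C\left(\sqrt{\frac{V(\alpha)D}{n}}+\sqrt{\frac{L(\alpha)\,t}{n}}+\frac{(1+aB)(D+t)\ln n}{n}\right) \tag{6}$$

*and the classical inequality $P(z_\alpha\le\theta)\le L(\alpha)+C(\sqrt{L(\alpha)D/n}+D/n)$.*

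In case (L), the last term of (6) is cubic in $B$. For solutions of (2) it can be made quadratic.

**Theorem 2.** *In case (L) with $\rho\le1/4$, with probability at least $1-\delta$, every solution of (2) with $\|\alpha^*\|_1\le B$ satisfies, for $L=L(\alpha^*)$,*

$$P(z_{\alpha^*}\le\theta)\le L+C\left(\sqrt{\frac{(F^*-L)D}{n}}+\sqrt{\frac{Lt}{n}}+\frac{D+B^2\ln^3(n/\delta)\ln(d_un/\delta)}{n}\right).$$

Both theorems are proved in the next section. They give the following replacement for (3).

**Corollary 1.** *Let $\lambda,\beta,\mathcal C_{ST}$ be independent of $LS$. Take $Q=B^2\ln^3(n/\delta)\ln(d_un/\delta)$ or, if $BN_\eta\le1/2$, take $Q=B(M_\eta+t)\ln n$. With probability at least $1-\delta$, every solution with $\|\alpha^*\|_1\le B$ satisfies*

$$\boxed{\ \mathrm{err}_T(h_{\alpha^*})\le F^*+C\left(\frac Qn+\sqrt{\frac{F^*\,t}{n}}\right)+\Delta_{ST}.\ }$$

*The norm condition always holds for $B=\max\{1,1/(\beta B_R+\lambda)\}$.*

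*Proof.* Take $\theta=0$. Apply Theorem 2 with $\rho=1/4$, or Theorem 1 and Lemma 1 in case (R) with $\rho=1/2$ and $a=2$. Conclude with (1), the inequality $L\le F^*$, and $C\sqrt{(F^*-L)D/n}\le F^*-L+C^2D/(4n)$. ∎

The value $F^*$ includes the penalty. To compare with the leading terms of (3), suppose $0<BN_\eta\le1/2$, and take case (R) with $\theta=0$, $\rho=BN_\eta$ and $a=1/(1-\rho)$. Then $s=\hat P[1-z_{\alpha^*}]_++\rho-L$ is nonnegative, and $F^*-L\le\Omega(\alpha^*)+s$. Absorbing $s$ as above turns (6) into

$$\mathrm{err}_T(h_{\alpha^*})\le\hat P[1-z_{\alpha^*}]_++BN_\eta+C\left(\sqrt{\frac{\Omega(\alpha^*)M_\eta+t}{n}}+\frac{B(M_\eta+t)\ln n}{n}\right)+\Delta_{ST}.$$

Under the square root, the covering number is now multiplied by the value of the penalty.

In expectation, the logarithms and the extra factor $B$ disappear. The proof is a leave-one-out count through dual variables, an idea used for quadratic penalties by Jaakkola and Haussler [13].

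**Theorem 3.** *Suppose that the weights are fixed, that $w_j\ge1/B$ for all $j$, and that $BN_\eta<1$. For any rule selecting a solution of (2),*

$$\mathbb E\,\mathrm{err}_T(h_{\alpha^*})\le\inf_\alpha\big\{P[1-z_\alpha]_++\Omega(\alpha)\big\}+\frac{2M_\eta}{(1-BN_\eta)(n+1)}+\Delta_{ST}.$$

*Proof.* Draw $n+1$ examples and define $F^+$ by $(n+1)F^+(\alpha)=\sum_i[1-z_\alpha(\xi_i)]_++n\Omega(\alpha)$. This objective has the form (2). Let $u$ be a solution of its dual.

Let $\alpha^k$ be learned without $\xi_k$, so that $\|\alpha^k\|_1\le B$, and put $\ell_k=[1-z_{\alpha^k}(\xi_k)]_+$. Optimality of $\alpha^k$ gives

$$(n+1)\big(F^+(\alpha^k)-\min F^+\big)\le\ell_k.$$

Suppose that $z_{\alpha^k}(\xi_k)\le0$, so $\ell_k\ge1$. Let $I$ be the group of indices with the same cell and label as $\xi_k$. For $i\in I$ we have $1-z_{\alpha^k}(\xi_i)\ge(1-BN_\eta)\ell_k$. By (5),

$$\sum_{i\in I}(1-u_i)\le\frac1{1-BN_\eta},\qquad\text{that is,}\qquad |I|\le\sum_{i\in I}u_i+\frac1{1-BN_\eta}.$$

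There are at most $2M_\eta$ groups. The number of leave-one-out errors is therefore at most $(n+1)\min F^++2M_\eta/(1-BN_\eta)$. Divide by $n+1$ and take expectations. The claim follows from $\mathbb E\min F^+\le\inf\mathbb EF^+$ and (1). ∎

For fixed $B$ and a Lipschitz similarity on a bounded set, optimizing $\eta$ in (3) gives a worst-case remainder of order $n^{-1/(d+2)}$. In Theorem 3, $\eta$ stays fixed and the remainder is $O(1/n)$.

Under an additional assumption on the pairs, the regularizer can also take the place of the divergence. The argument is a transport inequality in the spirit of Courty *et al.* [14].

**Corollary 2.** *Let $\theta,\beta>0$. Suppose that $\mathcal C_{ST}$ lists the inputs of $n_p$ i.i.d. draws from a coupling $\pi$ of $P_S$ and $P_T$, independent of $LS$. With probability at least $1-\delta$, every solution with $\|\alpha^*\|_1\le B$ satisfies*

$$\mathrm{err}_T(h_{\alpha^*})\le P(z_{\alpha^*}\le\theta)+\pi(y_s\ne y_t)+\frac{C}{\theta n_p}\Big(\frac{F^*}{\beta}+B\ln\frac{2d_u}{\delta}\Big).$$

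*Proof.* Let $m_j=\mathbb E_\pi|K(\mathbf x_s,\mathbf x'_j)-K(\mathbf x_t,\mathbf x'_j)|$, with empirical version $\hat m_j$. If the labels agree, the source margin exceeds $\theta$ and the target point is misclassified, then the two scores differ by more than $\theta$. By Markov's inequality this has probability at most $\sum_j|\alpha^*_j|m_j/\theta$.

Chernoff's bound gives $m_j\le2\hat m_j+C\ln(2d_u/\delta)/n_p$ for all $j$, with probability at least $1-\delta$. Finally, $\beta n_p\sum_j|\alpha^*_j|\hat m_j\le F^*$. ∎

Theorems 1 and 2, applied conditionally on the pairs, bound the first term.

## Private Reference Sets and Proofs

We approximate $E_\alpha$ by a sequence of sets that are more and more private and less and less accurate. Each step costs the product of the privacy level and the inaccuracy, and this product is of order $1/n$ at every level. That privacy implies generalization is due to Dwork *et al.* [15]. Feldman and Vondrák [16] used privacy tools to analyze non-private algorithms.

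An algorithm $\mathcal A$ is *$(\varepsilon,\delta')$-private* if $\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta'$ for all $O$ and all samples $S,S'$ differing in one example. We use three standard facts [17, Chapters 2–3].

- **(P1)** Post-processing preserves privacy, and the parameters of independent runs add up.
- **(P2)** Let $q$ be a score on a set of $N$ elements that changes by at most $\Lambda$ when one example is replaced. The *exponential mechanism* of McSherry and Talwar samples proportionally to $e^{-\varepsilon q/(2\Lambda)}$. It is $(\varepsilon,0)$-private. For any $x>0$, with probability at least $1-e^{-x}$, its output has score at most $\min q+2\Lambda(\ln N+x)/\varepsilon$.
- **(P3)** An adaptive sequence of $I$ steps, each $(\varepsilon_0,0)$-private, is $\big(\varepsilon_0\sqrt{2I\ln(1/\delta')}+I\varepsilon_0(e^{\varepsilon_0}-1),\,\delta'\big)$-private.

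The next lemma is a relative form of the known transfer theorems. It follows the posterior viewpoint of Jung *et al.* [18].

**Lemma 2.** *Let $x\ge1$ and $0\le\varepsilon\le2$. Let $c$ be chosen from a finite family of subsets of $X\times Y$ by an $(\varepsilon,e^{-x}/n)$-private algorithm. With probability at least $1-4e^{-x}$,*

$$|P(c)-\hat P(c)|\le C\Big(\varepsilon\hat P(c)+\sqrt{\hat P(c)x/n}+x/n\Big).$$

*Proof.* Let $\mathcal G_i$ be generated by $c,\xi_1,\dots,\xi_i$. Put $p=P(c)$, $p_i=\Pr[\xi_i\in c\mid\mathcal G_{i-1}]$ and $\bar p=\frac1n\sum_ip_i$.

Let $O\in\mathcal G_{i-1}$. Exchanging $\xi_i$ with an independent copy and using privacy gives $\mathbb E[\mathbf 1_Op_i]\le e^\varepsilon\mathbb E[\mathbf 1_Op]+e^{-x}/n$. The same holds with $p$ and $p_i$ interchanged. Taking $O=\{p_i>e^\varepsilon p\}$ and $O=\{p>e^\varepsilon p_i\}$ respectively, we find that $\mathbb E[p_i-e^\varepsilon p]_+$ and $\mathbb E[p-e^\varepsilon p_i]_+$ are at most $e^{-x}/n$. By Markov's inequality, with probability at least $1-2e^{-x}$,

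$$\bar p\le e^\varepsilon p+1/n,\qquad p\le e^\varepsilon\bar p+1/n. \tag{7}$$

The number $\tau=\min\{1,\sqrt{x/(np)}\}$ is $\mathcal G_0$-measurable. Since $e^v-1-v\le v^2$ for $|v|\le1$, the two processes

$$\exp\sum_{i\le k}\big(\pm\tau(\mathbf 1_c(\xi_i)-p_i)-\tau^2p_i\big)$$

are supermartingales. Hence $|\hat P(c)-\bar p|\le\tau\bar p+x/(\tau n)$ with probability at least $1-2e^{-x}$.

Under (7), this deviation is at most $C(\sqrt{px/n}+x/n)$. The second inequality of (7) then gives $p\le C(\hat P(c)+x/n)$. Since (7) also gives $|p-\bar p|\le C\varepsilon p+1/n$, the lemma follows. ∎

**A finite family.** We construct a fixed family $\mathcal E$, containing $\emptyset$, with $\ln|\mathcal E|\le CD$. For every sample and every $\|\alpha\|_1\le B$, it contains a set $c_\alpha$ such that

$$P(\{z_\alpha\le\theta\}\setminus c_\alpha)\le1/n,\qquad \hat P(c_\alpha\setminus E_\alpha)=0. \tag{8}$$

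In case (R), $\mathcal E$ consists of all unions of the $2M_\eta$ labeled cells. The set $c_\alpha$ is the union of those meeting $\{z_\alpha\le\theta\}$.

In case (L), we use Maurey's sampling argument, as in [6]. Let $\mathcal S=\{0,\pm B\mathbf e_1,\dots,\pm B\mathbf e_{d_u}\}$ and $m=\lceil8(B/\gamma)^2(t+\ln4n)\rceil$. The family consists of $\emptyset$ and the sets $\{z_{\tilde\alpha}\le\theta+\gamma/2\}$ and $\{z_{\tilde\alpha}\le1/2\}$, where $\tilde\alpha$ is an average of $m$ elements of $\mathcal S$.

If $\tilde\alpha$ averages $m$ independent draws from a distribution on $\mathcal S$ with mean $\alpha$, Hoeffding's inequality gives, for each $\xi$,

$$\Pr\big[|z_{\tilde\alpha}(\xi)-z_\alpha(\xi)|>\gamma/2\big]\le e^{-t}/(2n). \tag{9}$$

For some $\tilde\alpha$, the exceptional set therefore has $(P+\hat P)$-mass below $1/n$, and so contains no sample point. Then $c_\alpha=\{z_{\tilde\alpha}\le\theta+\gamma/2\}$ satisfies (8).

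In both cases, put $s_\alpha=\hat P(E_\alpha\triangle c_\alpha)=L(\alpha)-\hat P(c_\alpha)$ and $\delta'=e^{-t}/(2n)$.

**Lemma 3.** *For $0\le k\le J$, let $c_k\in\mathcal E$ be produced by a $(2^{-k},\delta')$-private algorithm, the runs being independent given $LS$. The following holds with probability at least $1-3\delta/4$. The classical inequality of Theorem 1 is valid for all $\|\alpha\|_1\le B$. Moreover, whenever such an $\alpha$ and numbers $U\ge0$, $A\ge t$ satisfy*

$$\hat P(E_\alpha\triangle c_k)\le U+s_\alpha+2^kA/n\qquad(0\le k\le J), \tag{10}$$

*we have*

$$P(z_\alpha\le\theta)\le L(\alpha)+C\left(\sqrt{\frac{UD}{n}}+\sqrt{\frac{L(\alpha)t}{n}}+\frac{D+A\ln n}{n}\right).$$

*Proof.* Apply Lemma 2 with $x=t$ to the sets $c_k$, $c_k\setminus c_{k+1}$ and $c_{k+1}\setminus c_k$. By (P1), these are $(2^{1-k},2\delta')$-private. The total failure probability is at most $12(J+1)e^{-t}=\delta/2$.

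Apply it also to each fixed difference of members of $\mathcal E$, with $\varepsilon=0$ and $x=\ln(16|\mathcal E|^2/\delta)$. With failure probability at most $\delta/4$,

$$|(P-\hat P)(c\setminus c')|\le C\Big(\sqrt{\hat P(c\setminus c')D/n}+D/n\Big)\quad\text{for all }c,c'\in\mathcal E. \tag{11}$$

Taking $c'=\emptyset$ and using (8) proves the classical inequality.

Now let $c=c_\alpha$, $W=U+2s_\alpha$ and $r_k=2^kA/n$, so that $\hat P(c\triangle c_k)\le W+r_k$. We claim that

$$(P-\hat P)(c)\le C\Big(\sqrt{WD/n}+\sqrt{\hat P(c)t/n}+(D+A\ln n)/n\Big). \tag{12}$$

If $W>\hat P(c)$, this follows from (11). Otherwise, let $k_0\le k_1$ be the first indices with $r_{k_0}\ge W$ and $r_{k_1}\ge\hat P(c)$. They exist because $r_J\ge1$. We have

$$\hat P(c\triangle c_{k_0})\le2r_{k_0},\qquad \hat P(c_k\triangle c_{k+1})\le6r_k\ \ (k_0\le k<k_1),\qquad \hat P(c_{k_1})\le3r_{k_1}.$$

Write $\mathbf 1_{c_{k_0}}=\mathbf 1_{c_{k_1}}+\sum_{k_0\le k<k_1}(\mathbf 1_{c_k}-\mathbf 1_{c_{k+1}})$. Since $2^{-k}r_k=A/n$ and $t\le A$,

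$$(P-\hat P)(c_{k_0})\le C\sum_{k=k_0}^{k_1}\Big(\frac An+\sqrt{\frac{r_kt}{n}}\Big)\le C\Big(\frac{A\ln n}{n}+\sqrt{\frac{r_{k_1}t}{n}}\Big).$$

By (11), passing from $c_{k_0}$ to $c$ adds at most $C(\sqrt{r_{k_0}D/n}+D/n)$. The bounds $r_{k_0}\le2W+A/n$ and $r_{k_1}\le2\hat P(c)+A/n$ now give (12).

Finally, (8) gives $P(z_\alpha\le\theta)\le L(\alpha)-s_\alpha+(P-\hat P)(c)+1/n$. The dependence on $s_\alpha$ is removed by $C\sqrt{s_\alpha D/n}-s_\alpha\le C^2D/(4n)$. ∎

The conclusions of Theorems 1 and 2 do not involve the sets $c_k$. It thus suffices to prove them with probability $1-\delta$ over the sample and the auxiliary runs together.

**Proof of Theorem 1.** Draw $c_k$ by (P2), with $\varepsilon=2^{-k}$ and the score

$$q(c)=\inf_{\|\alpha'\|_1\le B}\big\{aF(\alpha')+\hat P(c\setminus E_{\alpha'})\big\}-\tfrac12\hat P(c).$$

The weights are fixed and the hinge losses lie in $[0,1+B]$, so we may take $\Lambda=2(1+aB)/n$.

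Let $\|\alpha\|_1\le B$. From $\hat P(c\setminus E_\alpha)\le\hat P(c\setminus E_{\alpha'})+\hat P(E_{\alpha'}\setminus E_\alpha)$ and Definition 1,

$$\begin{aligned}q(c)&\ge aF(\alpha)-V(\alpha)+\hat P(c\setminus E_\alpha)-\tfrac12\hat P(c)\\&=aF(\alpha)-V(\alpha)-\tfrac12L(\alpha)+\tfrac12\hat P(c\triangle E_\alpha).\end{aligned}$$

By (8), we also have $\min q\le q(c_\alpha)\le aF(\alpha)-\frac12(L(\alpha)-s_\alpha)$. Therefore

$$\hat P(c\triangle E_\alpha)\le2V(\alpha)+s_\alpha+2\big(q(c)-\min q\big).$$

By (P2), outside an event of probability $(J+1)e^{-t}<\delta/4$, condition (10) holds for all such $\alpha$, with $U=2V(\alpha)$ and $A=8(1+aB)(\ln|\mathcal E|+t)$. Lemma 3 concludes. ∎

**Proof of Theorem 2.** We may assume $B^2\le n$, as otherwise the bound is trivial. Let $\alpha^*$ be any solution in the ball, let $\sigma=F^*-L(\alpha^*)$, and take $u$ from Lemma 1.

*Step 1: an objective that determines the error set.* Define

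$$H(\alpha)=F(3\alpha/2)+F(3\alpha)-2F^*\ge0.$$

Let $1\le s\le3$. Identity (5) and the properties of $u$ at $\alpha^*$ give

$$F(s\alpha^*)-F^*=\hat P\big[u[sz_{\alpha^*}-1]_+\big]\le(s-1)\hat P[u\mathbf 1_{z_{\alpha^*}>1/3}]\le(s-1)\sigma.$$

Hence $H(\alpha^*)\le5\sigma/2$. Also $\hat P(1/4<z_{\alpha^*}<3/4)\le\sigma$, because these points have $u=1$ and lie outside $E_{\alpha^*}$.

Conversely, suppose that $\{z_\alpha\le3/8\}\subseteq c\subseteq\{z_\alpha\le5/8\}$ on the sample. A point of $c$ contributes at least $(1-u)/16$ to the integrand of (5) at $3\alpha/2$. A point outside $c$ contributes at least $u/8$ at $3\alpha$. Thus $\hat P|\mathbf 1_c-u|\le16H(\alpha)$, and Lemma 1 gives

$$\hat P(c\triangle E_{\alpha^*})\le16H(\alpha)+\sigma. \tag{13}$$

*Step 2: smoothing.* Let $\kappa=1/(8\ln n)$ and $\ell(z)=\kappa\ln(1+e^{(1-z)/\kappa})$. Put

$$\psi(z)=\ell(3z/2)+\ell(3z),\qquad \chi(z)=\psi(z)-[1-3z/2]_+-[1-3z]_+.$$

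With $f(z)=e^{-|1-z|/\kappa}$, we have $\kappa f/2\le\ell-[1-z]_+\le\kappa f$, as well as $|\ell'|\le1$ and $\ell''\le f/\kappa$. It follows that $|\psi'|\le9/2$ and

$$0\le\chi(z)\le\mathbf 1_{1/4<z<3/4}+\frac1n,\qquad \psi''(z')\le\frac{49\chi(z)}{\kappa^2}\ \text{ if }|z'-z|\le\frac\kappa3. \tag{14}$$

For a distribution $\mu$ on $\mathcal S$ with mean $\alpha(\mu)$, define the convex function

$$G(\mu)=\hat P\psi(z_{\alpha(\mu)})+\tfrac92\sum_{v\in\mathcal S}\mu_v\Omega(v)-2F^*.$$

Convexity of $\Omega$ gives $G(\mu)\ge H(\alpha(\mu))+\hat P\chi(z_{\alpha(\mu)})$. Equality holds if $\mu$ puts mass $|\alpha^*_j|/B$ on $\operatorname{sign}(\alpha_j^*)B\mathbf e_j$ and the rest on $0$. By Step 1 and (14), $\min G\le7\sigma/2+1/n$.

*Step 3: private minimization.* We adapt the private Frank–Wolfe method of Talwar *et al.* [19]. For $0<\varepsilon\le1$, set

$$\omega=\frac{\kappa^2}{200B^2},\qquad I=\Big\lceil\frac{2\ln 3n}{\omega}\Big\rceil,\qquad \varepsilon_0=\frac{\varepsilon}{4\sqrt{I\ln(1/\delta')}}.$$

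> **Algorithm 1** (reference set, used only in the proof)
>
> 1. Start from the point mass $\mu$ at $0$.
> 2. Repeat $I$ times: draw $v\in\mathcal S$ by (P2), with parameter $\varepsilon_0$, sensitivity $\Lambda=9B/n$ and score $q(v)=\hat P[\psi'(z_{\alpha(\mu)})z_v]+\frac92\Omega(v)$. Replace $\mu$ by $\mu'=(1-\omega)\mu+\omega\mathbf 1_v$.
> 3. Average $m$ independent draws from $\mu$ into $\tilde\alpha$, and return $\{z_{\tilde\alpha}\le1/2\}$.

By (P1) and (P3), the algorithm is $(\varepsilon,\delta')$-private. By (P2), with probability at least $1-e^{-t}$, all $I$ selected scores are within

$$\zeta=\frac{18B(\ln|\mathcal S|+\ln I+t)}{\varepsilon_0n}\le\frac{CB^2\ln^2(n/\delta)\ln(d_un/\delta)}{\varepsilon n}$$

of their minimum. Here we used $I\le CB^2\ln^3n$ and $B^2\le n$.

The score is the gradient of $G$, and one step changes each margin by at most $2B\omega\le\kappa/3$. Convexity, Taylor's formula, (14) and $\hat P\chi\le G$ give

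$$\begin{aligned}G(\mu')&\le G(\mu)+\omega\big(\min G-G(\mu)+\zeta\big)+\frac{98B^2\omega^2}{\kappa^2}G(\mu)\\&\le(1-\omega/2)\,G(\mu)+\omega(\min G+\zeta).\end{aligned}$$

Initially $G\le3$. The final distribution therefore satisfies

$$H(\alpha(\mu))\le G(\mu)\le1/n+2\min G+2\zeta\le7\sigma+3/n+2\zeta.$$

By (9), with probability at least $1-e^{-t}$, the final averaging changes no sample margin by more than $\gamma/2\le1/8$. Then (13) applies to the output, with $\alpha=\alpha(\mu)$.

Run Algorithm 1 with $\varepsilon=2^{-k}$ to obtain $c_k$. The failure events do not depend on $\alpha^*$ and have total probability at most $2(J+1)e^{-t}<\delta/4$. Outside them, (10) holds with $U=113\sigma$ and $A=CB^2\ln^2(n/\delta)\ln(d_un/\delta)$. Lemma 3 concludes. ∎

## Reverse Validation and Iterated Solutions

In [1], the hyperparameters and the pairs are selected by reverse validation. If the selection ranges over a list of $k$ candidates fixed independently of $LS$, our high-probability bounds hold with $\delta/k$ in place of $\delta$. Candidate pairs can be built from the target sample and from unlabeled source points set aside.

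Theorem 1 is uniform over the ball. It therefore also covers any vector of that ball obtained with arbitrary data-dependent pairs, or by the iterative reweighting of [1], provided $V$ is computed with fixed weights. Corollary 1 does not extend to arbitrary data-dependent pairs, as shown below.

## Evaluation on Synthetic Problems

We evaluate the source-error bounds analytically. The space $X$ is finite and the cells are singletons, so $N_\eta=0$. We take $\operatorname{sign}(0)=-1$ and, unless stated otherwise, $K(\mathbf x,\mathbf x')=\mathbf 1_{\mathbf x=\mathbf x'}$.

**A polynomial gain over (4).** Take $M$ equiprobable points, all landmarks, with label $+1$ with probability $4/5$. Let $w_j=1/(10M)$, $B=M$, $\theta=0$, $\rho=1/2$, $a=4$ and $n=M^4$, with $\delta$ fixed.

As $M\to\infty$, Chernoff's bound shows that with probability tending to one, $\alpha^*=(1,\dots,1)$ and $L$ is close to $1/5$. A dual solution equals $1$ on negative examples. On positive examples at the point $j$, it equals $(\hat P(j,-1)+w_j)/\hat P(j,+1)\le1/2$. Lemma 1 gives $V(\alpha^*)=0$. The remainder in (6) is then $O(n^{-1/2}\ln n)$, while those in (3) and (4) are of order at least $n^{-3/8}$.

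**The instability term is necessary.** Take $X=\{*,0,1,\dots,M\}$, with all labels $+1$ and every point except $*$ a landmark. Give mass $\tau$ to $*$, mass $p$ to each of $1,\dots,M$, and the rest to $0$. Assume that $np$ is a positive integer and that $\tau+(M+1)p\le1$.

With $w_j=p+1/(2n)$, the solution is $\alpha^*_j=\mathbf 1_{\hat P(j)>p}$, and $F^*-L\le3Mp$. Berend and Kontorovich [20] proved that $\mathbb E|\mathrm{Bin}(n,p)-np|\ge\sqrt{np(1-p)/2}$ for $1/n\le p\le1-1/n$. Hence

$$\mathbb E[\mathrm{err}_S(h_{\alpha^*})-L]\ge\sum_{j=1}^M\mathbb E[p-\hat P(j)]_+\ge\frac M4\sqrt{\frac pn}\ge\frac17\,\mathbb E\sqrt{\frac{(F^*-L)M}{n}}.$$

For $B=M+1$, $p$ of order $1/M$ and $n$ of order $M^4$, this gap dominates the last two terms of (6), even at $\delta=1/n$.

**Some restriction on the pairs is necessary.** The same classifier solves (2) for small $\lambda$, $\beta=1$ and the data-dependent pairs $\{(j,*):\hat P(j)\le p\}$. Now $F^*-L\le(M+1)\lambda$, which can be arbitrarily small. The gap above therefore violates the source-error bound behind Corollary 1.

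**The $1/n$ terms are necessary.** In the last construction, take $p=1/n$ and $w_j=\lambda$. Each of the $M$ points is unseen with probability at least $1/4$, so $\mathbb E\,\mathrm{err}_S\ge\tau+M/(4n)$. The infimum in Theorem 3 is at most $\tau+(M+1)\lambda$. Letting $\lambda\to0$ shows that its order $M_\eta/n$ is optimal.

Next let $K$ be a Hadamard matrix of order $M=B^2$, with $2\le M\le n$ and $w_j=\lambda$. Every labeling is realized with margin $1$ by a vector of Euclidean norm $1$, and hence of 1-norm at most $B$. Thus $F^*\le\lambda B$ and $\|\alpha^*\|_1\le B$. Give mass $1/n$ to each of $M-1$ points. Averaging over labelings shows that one of them forces expected error at least $(M-1)/(8n)$, for any $\lambda>0$. So the order $B^2/n$ in Theorem 2 is optimal up to logarithms.

When $V$ is comparable to $L$, or when $n$ is small, our bounds do not improve on (4), and the logarithmic factors of [7] are sharper than ours. Whether the factor $B\ln n$ can be removed from (6) remains open.

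## References

[1] E. Morvant, A. Habrard, and S. Ayache. Sparse domain adaptation in a good similarity-based projection space. 2011. Long version in *Proceedings of ICDM*, 2011.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J.W. Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

[3] M.-F. Balcan, A. Blum, and N. Srebro. Improved guarantees for learning via similarity functions. In *Proceedings of COLT*, 2008.

[4] H. Xu and S. Mannor. Robustness and generalization. In *Proceedings of COLT*, 2010.

[5] K. Kawaguchi, Z. Deng, K. Luh, and J. Huang. Robustness implies generalization via data-dependent generalization bounds. In *Proceedings of ICML*, 2022.

[6] R. Schapire, Y. Freund, P. Bartlett, and W.S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26(5), 1998.

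[7] K.G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.

[8] M.M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

[9] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[10] V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34(6), 2006.

[11] D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. In *Proceedings of NeurIPS*, 2020.

[12] O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756, 2019.

[13] T. Jaakkola and D. Haussler. Probabilistic kernel regression models. In *Proceedings of AISTATS*, 1999.

[14] N. Courty, R. Flamary, A. Habrard, and A. Rakotomamonjy. Joint distribution optimal transportation for domain adaptation. In *Proceedings of NIPS*, 2017.

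[15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *Proceedings of STOC*, 2015.

[16] V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. In *Proceedings of NeurIPS*, 2018.

[17] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[18] C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and M. Shenfeld. A new analysis of differential privacy's generalization guarantees. In *Proceedings of ITCS*, 2020.

[19] K. Talwar, A. Thakurta, and L. Zhang. Nearly optimal private LASSO. In *Proceedings of NIPS*, 2015.

[20] D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statistics & Probability Letters*, 83(4), 2013.
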